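\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Sc}{Sc}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bM}{\overline{\mathcal{M}}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Rk}{\mathcal{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\proj}{\mathcal{P}}
\newcommand{\ip}[1]{\langle #1\rangle}
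\newcommand{\twotwo}{``$2\Rightarrow2$''}
\newcommand{\oneone}{``$1\Rightarrow1$''}

\title{Second-order stationarity under smooth parameterization:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A smooth parameterization replaces an optimization problem on a nonsmooth set by one on a manifold. Yang, Gao and Yuan characterized when this replacement creates no spurious second-order stationary points. Their criterion involves the closed convex hull of a sum of three auxiliary sets, and their proof uses convex separation and a penalty argument. We give a short proof of the full theorem from the implicit function theorem and the chain rule. The key fact is that the first-order part of the criterion forces this convex hull to be a single, explicit affine subspace. The theorem then says that the parameterization must map first- and second-order tangent sets onto their counterparts, and any failure is detected by a quadratic objective given in closed form. To apply the result to low-rank optimization, we also rederive the second-order tangent sets of bounded-rank matrices from one Schur complement expansion.

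\medskip
\noindent\textbf{Keywords}\ \ Smooth parameterization $\cdot$ second-order stationarity $\cdot$ tangent set $\cdot$ determinantal variety
\end{abstract}

\section{Introduction}\label{sec:intro}
Rank constraints lead to feasible sets with singularities, the standard example being the determinantal variety
\[
\M_{\le r}=\{X\in\R^{m\times n}\mid\rank(X)\le r\}.
\]
In computations one often writes $X=LR^\top$ and optimizes over the factors. More generally, let $\bM$ be a smooth embedded submanifold of a Euclidean space $\mathcal W$, and let $\phi:\mathcal W\to\E$ be a smooth mapping into another Euclidean space. The pair $(\bM,\phi)$ is a \emph{smooth parameterization} of $\M:=\phi(\bM)$. Every twice continuously differentiable $f:\E\to\R$ then gives two problems,
\begin{align}
&\min_{X\in\M}\ f(X),\tag{P}\label{eq:P}\\
&\min_{Y\in\bM}\ f(\phi(Y)).\tag{P-M}\label{eq:PM}
\end{align}
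The parameterization satisfies \twotwo\ at $Y$ if, for every $f$, second-order stationarity of $Y$ for~\eqref{eq:PM} implies second-order stationarity of $\phi(Y)$ for~\eqref{eq:P}. The property \oneone\ is defined in the same way.

Yang, Gao and Yuan \cite[Theorem~3]{YGY25} found a necessary and sufficient condition for \twotwo. This is the result they call their main theorem \cite[Appendix~E]{YGY25}, and our purpose is to prove it more simply.

\subsection{Related work and main challenges}

\paragraph{Stationary points under parameterization.}
The framework is due to Levin, Kileel and Boumal \cite{LKB25}. They proved that \oneone\ holds exactly when the differential of $\phi|_{\bM}$ maps onto the tangent cone of $\M$ \cite[Theorem~2.4]{LKB25}. They also showed that \oneone\ implies \twotwo\ wherever $\M$ is a manifold \cite[Proposition~2.12]{LKB25}.

At singular points, the difficulty is that one tangent direction of $\M$ has many preimages, and each might produce a different curvature term. The criterion of \cite{YGY25} allows for this through limit sets $\cQ_Y(v)$ and a set $\varGamma_Y$ of mixed second derivatives. Its proof, the only one we know of, starts from four lemmas. Sufficiency is obtained by approximation with convex combinations. For necessity, a separating hyperplane supplies the gradient of a counterexample. A penalty is then added to its Hessian, and a splitting of the tangent space into three parts shows that a large enough penalty works.

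\paragraph{Tangent sets to determinantal varieties.}
For the tangent cone to $\M_{\le r}$, see \cite{SU15} and the complete proof in \cite{Oli25}. The second-order tangent sets were obtained in \cite[Propositions~1, 3 and~4]{YGY25} from formulas for second-order directional derivatives of singular values and eigenvalues. Schur complements are a classical source of local equations for rank constraints \cite[Example~5.30]{Lee12}, and they are used to compute first-order tangent cones in \cite[Theorem~S2.1]{Con26} and \cite[Appendix~C.2]{Xue26}. Our second-order computation combines this device with the idea of local reduction to a cone \cite[\S3.4.4]{BS00}.

\subsection{Contributions}
We show that the difficulty just described never arises. If the differential maps onto the tangent cone, then all preimages of a direction give the same curvature term modulo that cone (Lemma~\ref{lem:fiber}). The reason is that every kernel direction is tangent to a curve along which $\phi$ is constant. To our knowledge, this observation is new.

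Theorem~\ref{thm:main} follows directly. It contains \cite[Theorem~3]{YGY25} under the same hypotheses and adds a simpler equivalent criterion. The proof needs no separation theorem and no penalty parameter. Table~\ref{tab:sets} lists what the auxiliary sets turn out to be.

\begin{table}[htbp]
\centering
\caption{The sets in the criterion of \cite{YGY25} when $\im(\bL_Y)=\T_\M(X)$, in the notation of section~\ref{sec:param}.}
\label{tab:sets}
\smallskip
\begin{tabular}{ll}
\toprule
Set & Value\\
\midrule
$\varGamma_Y$ & $\{0\}$\\
$\cQ_Y(0)$ & $\im(\bL_Y)$\\
$\cQ_Y(v)$ & $\im(\bQ_{Y,v})$\\
$\overline{\mathrm{conv}}(\cQ_Y(v)+\cQ_Y(0)+\varGamma_Y)$ & $\im(\bQ_{Y,v})$\\
\bottomrule
\end{tabular}
\end{table}

Applying the theorem to matrices requires the tangent-set formulas of \cite{YGY25}. Proposition~\ref{pro:rank} proves them for rectangular, symmetric and positive semidefinite matrices at once, without spectral perturbation theory. The other results of that paper are not revisited here.

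\subsection{Organization}
Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:main} contains the whole proof of the theorem. Section~\ref{sec:rank} treats bounded-rank matrices, and section~\ref{sec:conclusion} concludes.

\section{Notation and preliminaries}\label{sec:prelim}

\subsection{Notation}
All spaces are finite-dimensional. We write $\D F_y$ and $\D^2F_y$ for the first two derivatives of a mapping $F$ at $y$, $\proj_{\mathcal C}$ for the projection onto a closed convex set $\mathcal C$, and $\overline{\mathrm{conv}}$ for the closed convex hull. The Moore--Penrose inverse of a linear map $A$ is $A^\dagger$; it satisfies $AA^\dagger A=A$.

\subsection{Tangent sets and stationarity}
Let $X$ be a point of a set $\X$ in a Euclidean space. The \emph{tangent cone} at $X$, and the \emph{second-order tangent set} in a direction $\eta\in\T_\X(X)$, are
\begin{align*}
\T_\X(X)&=\{\eta\mid \dist(X+t_i\eta,\X)=o(t_i)\ \text{for some}\ t_i\downarrow0\},\\
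\T^2_\X(X;\eta)&=\{\zeta\mid \dist(X+t_i\eta+\tfrac12t_i^2\zeta,\X)=o(t_i^2)\ \text{for some}\ t_i\downarrow0\}.
\end{align*}
The \emph{Fr\'echet normal cone} $\hat{\mathrm N}_\X(X)$ is the polar of $\T_\X(X)$.

The point $X$ is \emph{first-order stationary} for $f$ on $\X$ if $\ip{\nabla f(X),\eta}\ge0$ for all $\eta\in\T_\X(X)$. It is \emph{second-order stationary} if, moreover,
\begin{equation}\label{eq:soc}
\Delta_f(\eta,\zeta):=\ip{\nabla f(X),\zeta}+\ip{\eta,\nabla^2f(X)[\eta]}\ge0
\end{equation}
whenever $\eta\in\T_\X(X)$, $\ip{\nabla f(X),\eta}=0$ and $\zeta\in\T^2_\X(X;\eta)$.

\section{Tangent sets and optimization landscapes}\label{sec:main}
Fix $Y\in\bM$, and set $X:=\phi(Y)$ and $\V:=\T_{\bM}(Y)$. Section~\ref{sec:param} defines the objects in the criterion and records some standard identities, which also appear in \cite{LKB25,YGY25}. Section~\ref{sec:equiv} gives the new argument.

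\subsection{Smooth parameterization in local coordinates}\label{sec:param}
For $v\in\V$ and $u\in\T^2_{\bM}(Y;v)$, define
\[
\bL_Y(v):=\D\phi_Y[v],\qquad \bQ_{Y,v}(u):=\D\phi_Y[u]+\D^2\phi_Y[v,v].
\]
We abbreviate $S:=\im(\bL_Y)$ and $P:=\proj_{S^\perp}$.

Near $Y$, the manifold $\bM$ is a graph over $\V$. That is, the mapping $\bM\ni Y'\mapsto\proj_\V(Y'-Y)$ has a smooth local inverse $\theta$ with $\theta(0)=Y$. Here $\D\theta_0[v]=v$, and $\II:=\D^2\theta_0$ takes values in $\V^\perp$ and is the second fundamental form of $\bM$ at $Y$. For $v,a\in\V$, Taylor's formula reads
\[
\theta\big(tv+\tfrac12t^2a+o(t^2)\big)=Y+tv+\tfrac12t^2\big(a+\II(v,v)\big)+o(t^2).
\]
Any sequence $Y+t_iv+\frac12t_i^2u+o(t_i^2)$ in $\bM$ has this form, with $a=\proj_\V(u)$. Hence $\T^2_{\bM}(Y;v)=\II(v,v)+\V$.

The mapping $\psi:=\phi\circ\theta$ takes values in $\M$. It satisfies $\psi(0)=X$, $\D\psi_0=\bL_Y$, and
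\[
B(v,v'):=\D^2\psi_0[v,v']=\D\phi_Y[\II(v,v')]+\D^2\phi_Y[v,v'].
\]
At $t=0$, the curve $t\mapsto\psi(tv+\frac12t^2a)$ has velocity $\bL_Yv$ and acceleration $B(v,v)+\bL_Ya$. Therefore
\begin{equation}\label{eq:incl}
S\subseteq\T_\M(X)\qquad\text{and}\qquad \im(\bQ_{Y,v})=B(v,v)+S\subseteq\T^2_\M(X;\bL_Yv).
\end{equation}
By the chain rule, $\ip{\nabla(f\circ\phi)(Y),v}=\ip{\nabla f(X),\bL_Yv}$ and $\Delta_{f\circ\phi}(v,u)=\Delta_f(\bL_Yv,\bQ_{Y,v}(u))$. Since $\V$ is a linear space, $Y$ is second-order stationary for~\eqref{eq:PM} if and only if
\begin{equation}\label{eq:up}
\nabla f(X)\perp S\quad\text{and}\quad \Delta_f(\bL_Yv,\zeta)\ge0\ \ \text{for all}\ v\in\V,\ \zeta\in\im(\bQ_{Y,v}).
\end{equation}

In this notation, the auxiliary sets of \cite[\S5.2]{YGY25} are
\begin{align*}
\cQ_Y(v)&=\big\{\lim\nolimits_{i\to\infty}\zeta_i\ \big|\ \zeta_i\in\im(\bQ_{Y,v_i}),\ v_i\in\V,\ \bL_Yv_i\to\bL_Yv\big\},\\
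\varGamma_Y&=\big\{\proj_{\hat{\mathrm N}_\M(X)}(B(k,v))\ \big|\ k\in\ker(\bL_Y),\ v\in\V\big\},
\end{align*}
where only convergent sequences $\{\zeta_i\}$ are considered.

\subsection{Preservation of second-order stationary points}\label{sec:equiv}
The following lemma carries the proof. Its diagonal case $v=k$ is used in \cite[Appendix~E]{YGY25}; what matters here is that $v$ is arbitrary.

\begin{lemma}\label{lem:fiber}
If $S=\T_\M(X)$, then $B(k,v)\in S$ for all $k\in\ker(\bL_Y)$ and $v\in\V$.
\end{lemma}
\begin{proof}
The mapping $y\mapsto\proj_S(\psi(y)-X)$ vanishes at $0$, and its differential there is the surjection $\bL_Y:\V\to S$. By the implicit function theorem, its zero set contains a smooth curve $c$ with $c(0)=0$ and $c'(0)=k$. Thus $z(t):=\psi(c(t))-X\in S^\perp$.

If $z(t_i)\ne0$ along some sequence $t_i\to0$, then a cluster point of $z(t_i)/\|z(t_i)\|$ is a unit vector in $\T_\M(X)\cap S^\perp=\{0\}$, which is absurd. So $\psi(c(t))=X$ for all small $t$. For each such $t$, the curve $\tau\mapsto\psi(c(t)+\tau v)$ lies in $\M$ and starts at $X$, whence
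\[
\D\psi_{c(t)}[v]\in\T_\M(X)=S.
\]
Differentiating at $t=0$ gives $B(k,v)\in S$.
\end{proof}

To use the lemma, define the homogeneous quadratic mapping
\[
h:\E\to S^\perp,\qquad h(z):=PB(\bL_Y^\dagger z,\bL_Y^\dagger z).
\]
Given $v\in\V$, let $v':=\bL_Y^\dagger\bL_Yv$, so that $v-v'\in\ker(\bL_Y)$. If $S=\T_\M(X)$, Lemma~\ref{lem:fiber} gives $B(v,v)-B(v',v')=B(v-v',v+v')\in S$, and~\eqref{eq:incl} becomes
\begin{equation}\label{eq:h}
\im(\bQ_{Y,v})=\{\zeta\in\E\mid P\zeta=h(\bL_Yv)\}\qquad\text{for all}\ v\in\V.
\end{equation}

We can now state the theorem. The equivalence of (i) and (ii), together with the existence of a smooth counterexample, is \cite[Theorem~3]{YGY25}.

\begin{theorem}[Characterization of \twotwo]\label{thm:main}
Assume that $\T^2_\M(X;\eta)\neq\emptyset$ for every $\eta\in\T_\M(X)$. The following are equivalent.
\begin{itemize}
\item[\emph{(i)}] The parameterization $(\bM,\phi)$ satisfies \twotwo\ at $Y$.
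\item[\emph{(ii)}] $\im(\bL_Y)=\T_\M(X)$ and, for all $v\in\V$,
\begin{equation}\label{eq:YGY}
\T^2_\M(X;\bL_Yv)\subseteq\overline{\mathrm{conv}}\big(\cQ_Y(v)+\cQ_Y(0)+\varGamma_Y\big).
\end{equation}
\item[\emph{(iii)}] $\im(\bL_Y)=\T_\M(X)$ and, for all $v\in\V$, $\im(\bQ_{Y,v})=\T^2_\M(X;\bL_Yv)$.
\end{itemize}
When these conditions fail, there is a polynomial $f$ of degree at most two for which $Y$ is second-order stationary for~\eqref{eq:PM} and $X$ is not second-order stationary for~\eqref{eq:P}.
\end{theorem}
\begin{proof}
\textbf{(Equivalence of (ii) and (iii))} Both conditions include $S=\T_\M(X)$, so we assume it. Then $\hat{\mathrm N}_\M(X)=S^\perp$, and Lemma~\ref{lem:fiber} gives $\varGamma_Y=\{0\}$. By~\eqref{eq:h} and the continuity of $h$, we have $\cQ_Y(v)\subseteq\im(\bQ_{Y,v})$, and constant sequences give equality. In particular, $\cQ_Y(0)=S$. The right side of~\eqref{eq:YGY} is therefore the affine subspace $\im(\bQ_{Y,v})$. By~\eqref{eq:incl}, the inclusion~\eqref{eq:YGY} holds exactly when it is an equality.

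\smallskip
\textbf{(Sufficiency of (iii))} Under (iii), condition~\eqref{eq:up} says that $\nabla f(X)\perp\T_\M(X)$ and that~\eqref{eq:soc} holds for all $\eta\in\T_\M(X)$ and $\zeta\in\T^2_\M(X;\eta)$. Thus $X$ is second-order stationary whenever $Y$ is.

\smallskip
\textbf{(Necessity of (iii))} By~\eqref{eq:incl}, condition (iii) can fail in only two ways.

Suppose first that there is $\eta\in\T_\M(X)\setminus S$. Much as in \cite{YGY25}, take
\[
f(X+z):=-\tfrac12\|Pz\|^2 .
\]
Then $\nabla f(X)=0$ and $\Delta_f(\eta',\zeta')=-\|P\eta'\|^2$ for all $\eta',\zeta'\in\E$. This vanishes for $\eta'\in S$, so~\eqref{eq:up} holds. By assumption there is some $\zeta\in\T^2_\M(X;\eta)$, and $\Delta_f(\eta,\zeta)<0$. Hence $X$ is not second-order stationary.

Suppose instead that $S=\T_\M(X)$ and that some $v\in\V$, with $\eta:=\bL_Yv$, admits $\zeta\in\T^2_\M(X;\eta)\setminus\im(\bQ_{Y,v})$. By~\eqref{eq:h}, the vector $w:=P\zeta-h(\eta)\in S^\perp$ is nonzero. Take
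\begin{equation}\label{eq:witness}
f(X+z):=\ip{w,\tfrac12h(z)-z}.
\end{equation}
Then $\nabla f(X)=-w\perp S$ and
\[
\Delta_f(\eta',\zeta')=\ip{w,h(\eta')-P\zeta'}\qquad\text{for all}\ \eta',\zeta'\in\E.
\]
By~\eqref{eq:h}, condition~\eqref{eq:up} holds with equality. On the other hand, $\ip{\nabla f(X),\eta}=0$ and $\Delta_f(\eta,\zeta)=-\|w\|^2<0$. Again $X$ is not second-order stationary.
\end{proof}

The second-order part of the criterion can even be stated without the parameterization.

\begin{corollary}\label{cor:intrinsic}
Under the assumption of Theorem~\ref{thm:main}, \twotwo\ holds at $Y$ if and only if $\im(\bL_Y)=\T_\M(X)$ and, for every $\eta\in\T_\M(X)$, the set $\T^2_\M(X;\eta)$ is a translate of $\T_\M(X)$.
\end{corollary}
\begin{proof}
Two translates of $S$ coincide as soon as one contains the other. By~\eqref{eq:incl}, the stated condition is therefore equivalent to Theorem~\ref{thm:main}(iii).
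\end{proof}

\begin{remark}
The second-order condition is not redundant. Let $\bM=\R^2$, $\phi(a,b)=(a,a^2\sin b)$ and $Y=0$. Then $\M=\{x\in\R^2\mid|x_2|\le x_1^2\}$ and $S=\T_\M(0)=\R\times\{0\}$, whereas $\T^2_\M(0;(1,0))=\R\times[-2,2]$. Here $h=0$, and~\eqref{eq:witness} with $\zeta=(0,2)$ gives the counterexample $f(x)=-2x_2$. Note that Lemma~\ref{lem:fiber} applies although $\M$ is not a manifold and $\phi$ does not have constant rank.
\end{remark}

\section{Second-order geometry of bounded-rank matrices}\label{sec:rank}
We now compute the tangent sets needed to apply Theorem~\ref{thm:main} to low-rank problems. Fix one of three classes of matrices: rectangular, symmetric, or positive semidefinite. In the last two cases, the ambient space consists of symmetric matrices. Let $\Rk_r$ be the closed cone of matrices in the class with rank at most $r$, the size being determined by the context.

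\subsection{Tangent sets via the Schur complement}
Write a matrix $X\in\Rk_r$ of rank $s$ as $X=U\varSigma V^\top$, where $\varSigma\in\R^{s\times s}$ is invertible and $[U\ U_\perp]$, $[V\ V_\perp]$ are orthogonal. In the two symmetric cases, left and right bases are always chosen equal.

\begin{proposition}\label{pro:rank}
Let $X\in\Rk_r$ have rank $s$.
\begin{itemize}
\item[\emph{(i)}] \emph{(First-order)} $\T_{\Rk_r}(X)=\{\eta\mid U_\perp^\top\eta V_\perp\in\Rk_{r-s}\}$.
\item[\emph{(ii)}] \emph{(Second-order)} Let $\eta\in\T_{\Rk_r}(X)$, $J:=U_\perp^\top\eta V_\perp$ and $\ell:=s+\rank(J)$. Let the columns of $U_{J\perp}$ and $V_{J\perp}$ be orthonormal bases of $\ker(J^\top)$ and $\ker(J)$, and set $U_{\eta\perp}:=U_\perp U_{J\perp}$, $V_{\eta\perp}:=V_\perp V_{J\perp}$. Then
\[
\T^2_{\Rk_r}(X;\eta)=\{\zeta\mid U_{\eta\perp}^\top(\zeta-2\eta X^\dagger\eta)V_{\eta\perp}\in\Rk_{r-\ell}\}.
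\]
\end{itemize}
\end{proposition}
\begin{proof}
Partition matrices into $2\times2$ blocks in the bases $[U\ U_\perp]$ and $[V\ V_\perp]$. For $Z$ near $X$, the block $Z_{11}$ is invertible, and it is positive definite in the semidefinite case. Let $\Sc(Z):=Z_{22}-Z_{21}Z_{11}^{-1}Z_{12}$, read as $Z_{22}$ if $s=0$. Block elimination shows that $Z\in\Rk_r$ if and only if $\Sc(Z)\in\Rk_{r-s}$. Consequently, for some constant $C$ and all $Z$ near $X$,
\begin{equation}\label{eq:dist}
\dist(Z,\Rk_r)\le\dist(\Sc(Z),\Rk_{r-s})\le C\dist(Z,\Rk_r).
\end{equation}
The first inequality holds because changing $Z_{22}$ alone changes $\Sc(Z)$ by the same amount. The second holds because $\Sc$ is Lipschitz near $X$.

For arbitrary $\eta$ and $\zeta$, put $Z(t):=X+t\eta+\frac12t^2\zeta$, $J:=\eta_{22}$ and
\[
K:=\zeta_{22}-2\eta_{21}\varSigma^{-1}\eta_{12}=U_\perp^\top(\zeta-2\eta X^\dagger\eta)V_\perp .
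\]
Then $\Sc(Z(t))=tJ+\frac12t^2K+O(t^3)$. Since $\Rk_{r-s}$ is a cone, for $t>0$ we get
\begin{equation}\label{eq:expand}
\dist(\Sc(Z(t)),\Rk_{r-s})=t\,\dist\big(J+\tfrac t2K,\Rk_{r-s}\big)+O(t^3).
\end{equation}
The right side is $o(t)$ along some sequence $t_i\downarrow0$ if and only if $J\in\Rk_{r-s}$. With~\eqref{eq:dist} and $\zeta=0$, this proves (i).

For $J\in\Rk_{r-s}$, the right side of~\eqref{eq:expand} is $o(t^2)$ along some sequence if and only if $K\in\T_{\Rk_{r-s}}(J)$. Part (i), applied at $J$, rewrites this as $U_{J\perp}^\top KV_{J\perp}\in\Rk_{r-\ell}$. With~\eqref{eq:dist}, this proves (ii).
\end{proof}

\subsection{Parameterizations of low-rank sets}
These formulas decide \twotwo\ for all parameterizations simultaneously.

\begin{corollary}\label{cor:rank}
Let the matrices have size $m\times n$ with $r<\min\{m,n\}$. A smooth parameterization of $\Rk_r$ satisfies \twotwo\ at $Y$ if and only if $\im(\bL_Y)=\T_{\Rk_r}(X)$, where $X=\phi(Y)$. This equality forces $\rank(X)=r$.
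\end{corollary}
\begin{proof}
By Proposition~\ref{pro:rank}, $\T^2_{\Rk_r}(X;\eta)$ contains $2\eta X^\dagger\eta$, so Corollary~\ref{cor:intrinsic} applies. Let $s=\rank(X)$. If $s<r$, the cone $\Rk_{r-s}$ of $(m-s)\times(n-s)$ matrices spans its ambient space but contains no matrix of full rank. Hence $\T_{\Rk_r}(X)$ is not a subspace, and both the equality and \twotwo\ fail. If $s=r$, then $\T^2_{\Rk_r}(X;\eta)=2\eta X^\dagger\eta+\T_{\Rk_r}(X)$, so the criterion reduces to the equality.
\end{proof}

The ``if'' part also follows from \cite[Proposition~2.12]{LKB25}. For the factorization $LR^\top$ and for the desingularization, the equality holds exactly above the matrices of rank $r$ \cite[Theorem~2.4, Propositions~2.8 and~2.9]{LKB25}. Corollary~\ref{cor:rank} thus recovers \cite[Propositions~8 and~9]{YGY25}.

\section{Conclusions and perspectives}\label{sec:conclusion}
When the second-order tangent sets are nonempty, \twotwo\ is a surjectivity condition of the same kind as \oneone. The proof rests on differentiating along a fiber of the parameterization. We close with two remarks.

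\emph{Empty second-order tangent sets.} The assumption of Theorem~\ref{thm:main}, inherited from \cite{YGY25}, was used only in the first case of necessity, and it cannot be dropped. For the cusp $\phi(y)=(y^2,y^3)$ at $Y=0$, we have $S=\{0\}$ and $\T_\M(0)=[0,\infty)\times\{0\}$, while $\T^2_\M(0;\eta)=\emptyset$ for $\eta\neq0$. Second-order stationarity reduces to $\partial_1f(0)\ge0$ in both problems, so \twotwo\ holds although $S\neq\T_\M(0)$.

\emph{Higher orders.} The relation $\D\psi_{c(t)}[v]\in S$ in Lemma~\ref{lem:fiber} holds for all small $t$, and we used only its first derivative. It would be interesting to know whether its higher derivatives help to characterize the preservation of higher-order stationary points.

\begin{thebibliography}{Xue+26}

\bibitem[BS00]{BS00}
J.~F. Bonnans and A.~Shapiro.
\emph{Perturbation Analysis of Optimization Problems}. Springer, 2000.

\bibitem[Con26]{Con26}
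D.~Concordet.
Nonstandard likelihood-ratio limits under semidefinite rank constraints.
arXiv:2607.13761, 2026.

\bibitem[Lee12]{Lee12}
J.~M. Lee.
\emph{Introduction to Smooth Manifolds}, 2nd edition. Springer, 2012.

\bibitem[LKB25]{LKB25}
E.~Levin, J.~Kileel and N.~Boumal.
The effect of smooth parametrizations on nonconvex optimization landscapes.
\emph{Mathematical Programming} 209 (2025), 63--111. arXiv:2207.03512.

\bibitem[Oli+25]{Oli25}
G.~Olikier, P.~Mlinari\'c, P.-A. Absil and A.~Uschmajew.
The tangent cone to the real determinantal variety: various expressions and a proof.
arXiv:2504.11382, 2025.

\bibitem[SU15]{SU15}
R.~Schneider and A.~Uschmajew.
Convergence results for projected line-search methods on varieties of low-rank matrices via {\L}ojasiewicz inequality.
\emph{SIAM Journal on Optimization} 25 (2015), 622--646.

\bibitem[Xue+26]{Xue26}
P.~Xue, G.~Fan, G.-Y. Chen and X.~Chen.
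From what is used to what is missing: rethinking dynamic rank in LoRA.
arXiv:2611.07349, 2026.

\bibitem[YGY25]{YGY25}
Y.~Yang, B.~Gao and Y.-x. Yuan.
Variational analysis of determinantal varieties.
arXiv:2511.22613, 2025. Numbering follows the revised version, whose section~7 treats the Burer--Monteiro parameterization.

\end{thebibliography}

\end{document}
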